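# The cost of making a data-dependent PAC-Bayes prior private

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes prior may depend on the training data if its approximate max-information with the data is small, and differential privacy is the standard way to ensure this (Dziugaite and Roy, 2018). We ask how much is lost by insisting on privacy. Suppose a prior computed from $m$ examples has $\beta$-approximate max-information at most $K$. We show that a private learner may need a number of examples exponential in $K$ to match the risk this prior certifies, and we identify the exponent. If $\beta$ is below a constant multiple of $1/m$, then for small $\delta$, order $me^{K/2}\ln(1/\delta)/\epsilon$ examples suffice for $(\epsilon,\delta)$-privacy. If $\beta$ is above a larger multiple of $1/m$, the factor $e^{K/2}$ becomes $e^K$. We prove lower bounds that match both rates up to powers of $\beta$. They match up to a constant factor when the max-information grows logarithmically in $1/\beta$.

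## 1 Introduction

A PAC-Bayes bound is useful only if the prior is close to a posterior with small empirical risk, and so there is much to gain from fitting the prior to the data. Dziugaite and Roy (2018) showed that the prior can be fitted to the training sample itself, provided this is done with differential privacy. Their proof has two steps. Privacy bounds the approximate max-information $I_\infty^\beta$ between the sample and the prior (see Section 3), and max-information enters the bound additively. The second step reads as follows.

**Theorem 1.1** (Dziugaite and Roy, 2018, App. B; see also Rivasplata et al., 2020). *Fix a loss in $[0,1]$, $m\ge8$, and $0<\beta<\alpha<1$. Let $\mathscr P$ be a data-dependent prior with $I^\beta_\infty(\mathscr P,m)\le K$. For every distribution $\mathcal D$, with probability at least $1-\alpha$ over $S\sim\mathcal D^m$ and $\mathscr P(S)$,*

$$\forall Q,\qquad \mathrm{kl}\big(\hat L_S(Q)\,\|\,L_{\mathcal D}(Q)\big)\le\frac{\mathrm{KL}(Q\|\mathscr P(S))+K+\ln\frac{2\sqrt m}{\alpha-\beta}}{m}.$$

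Privacy does not appear in this statement, and the bound is informative for $K$ as large as a small multiple of $m$. This suggests a converse question. *If some prior certifies a small risk through Theorem 1.1, can a private mechanism attain that risk, and with how much more data?*

For $K$ below a small constant, the two notions are known to be equivalent at polynomial cost (Bun et al., 2023). We show that this equivalence fails in the range relevant to PAC-Bayes bounds. Write $\Gamma=\ln(1/\delta)/\epsilon$. For constant excess risk, large $K$, and small $\delta$, the worst-case number of examples needed for $(\epsilon,\delta)$-privacy is as follows, up to universal constants (Corollary 5.3).

| Guarantee on the prior | Sufficient | Necessary |
|---|---|---|
| $I^\beta_\infty\le K+2\ln(1/\beta)$ for all $\beta$ | $me^{K/2}\Gamma$ | $me^{K/2}\Gamma$ |
| $I^\beta_\infty\le K$ for one $\beta\le c/m$ | $me^{K/2}\Gamma$ | $\beta\, me^{K/2}\Gamma$ |
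| $I^\beta_\infty\le K$ for one $\beta\in[C/m,\,c]$ | $me^{K}\Gamma$ | $\beta^3 me^{K}\Gamma$ |

The lower bounds hold for binary classification and allow priors over all classifiers. For example, there is a problem on which Theorem 1.1 certifies error $0.01+o(1)$ from $m$ examples. On the same problem, no private prior fitted to $e^{m/200}$ examples is reliably close to any posterior with error below $0.46$.

The square root in the first two rows needs a new idea. The usual route to privacy reruns an algorithm until its outputs recur, which can take $e^K$ runs. We show instead that $me^{K/2}$ examples contain substitutes for *all but one* of the examples behind a typical output. The last example can be treated as adversarial, because the max-information guarantee also applies to an empirical distribution contaminated at rate $1/m$. This step requires $\beta\lesssim1/m$, and the third row shows that the requirement is real.

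## 2 Other Related Work

Max-information was introduced by Dwork et al. (2015), who bounded it under pure differential privacy. Rogers et al. (2016) treat approximate privacy, and Lampert et al. (2026) obtain PAC-Bayes bounds for priors trained by private gradient methods. These results go from privacy to information. Feldman et al. (2026) use that direction to derive lower bounds for private algorithms from lower bounds on mutual information. Our first construction has mutual information at most $K$, so this method can be exponentially loose.

In the converse direction, the closest results are the equivalence of Bun et al. (2023) and the conversion of globally stable learners into private ones by Bun, Livni, and Moran (2020). For deterministic learners, the latter gives an overhead of about $e^K\Gamma$. Our Theorem 4.1(b) is a routine extension of it. The main new results are Theorem 4.1(a) and the two lower bounds. For distribution-free binary PAC learning, information stability and approximate privacy are qualitatively equivalent; see Moran, Schefler, and Shafer (2023) and the references there.

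Several ingredients have precedents. Lemma 4.3(b) is a soft-covering argument (Han and Verdú, 1993). The use of minimax duality to obtain a single prior appears in Feldman and Xiao (2014). Our aggregation step borrows from sample-and-aggregate and smooth sensitivity (Nissim et al., 2007), and ends with the exponential mechanism (McSherry and Talwar, 2007). Lemma 5.2 uses standard properties of sparse random graphs (Shelah and Spencer, 1988).

## 3 Preliminaries

Let $Z$ be a set of examples, $H$ a set of predictors, and $\ell:H\times Z\to[0,1]$ a loss. For a distribution $Q$ on $H$, write $L_{\mathcal D}(Q)$ for its risk and $\hat L_S(Q)$ for its empirical risk. The divergence between two Bernoulli distributions is denoted $\mathrm{kl}$.

A *data-dependent prior* $\mathscr P$ is a randomized map from $Z^m$ to a family $(P_y)_{y\in Y}$ of distinct distributions on $H$. Put

$$A_S(y)=\mathbb P\{\mathscr P(S)=P_y\},\qquad p_{\mathcal D}(y)=\mathbb E_{S\sim\mathcal D^m}A_S(y).$$

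In the upper bounds, $Z$, $H$, and $Y$ are finite. No bound depends on their sizes. We make no claim of computational efficiency.

### 3.1 Differential privacy and max-information

An algorithm $\mathscr A$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P\{\mathscr A(T)\in B\}\le e^\epsilon\,\mathbb P\{\mathscr A(T')\in B\}+\delta$ for all events $B$ and all samples $T,T'$ differing in one entry. By iteration, samples differing in at most $k$ entries satisfy

$$\mathbb P\{\mathscr A(T)\in B\}\le e^{k\epsilon}\,\mathbb P\{\mathscr A(T')\in B\}+\delta e^{k\epsilon}/\epsilon. \tag{3.1}$$

Following Dwork et al. (2015), we write $I^\beta_\infty(\mathscr P,m)\le K$ if, for every $\mathcal D$ and every event $B$,

$$\mathbb P\{(S,\mathscr P(S))\in B\}\le e^K\,\mathbb P\{(S',\mathscr P(S))\in B\}+\beta,$$

where $S,S'\sim\mathcal D^m$ are independent. Let $\Delta_K(a,b)=\sum_y(a(y)-e^Kb(y))_+$. Choosing the worst event shows that the condition is equivalent to

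$$\mathbb E_{S\sim\mathcal D^m}\,\Delta_K(A_S,p_{\mathcal D})\le\beta\quad\text{for every }\mathcal D. \tag{3.2}$$

## 4 Private learners from low-information priors

The following theorem competes with every posterior that stays within a KL budget $J$ of the given prior. The budget enters only linearly.

**Theorem 4.1** (Upper bounds). *Let $m\ge2$, let $\gamma,\epsilon,\delta\in(0,1]$, and let $J,K\ge0$. Suppose $I^\gamma_\infty(\mathscr P,m)\le K$. There is an $(\epsilon,\delta)$-differentially private algorithm that maps $N$ examples to a predictor $W\in H$ with the following property. For every $\mathcal D$, and every data-dependent posterior $Q$ with $\mathbb E\,\mathrm{KL}(Q\|\mathscr P(S))\le J$ under $S\sim\mathcal D^m$,*

$$\mathbb E\,L_{\mathcal D}(W)\le\mathbb E\,L_{\mathcal D}(Q)+11\gamma .$$

*(a) If also $I^{\gamma/(100m)}_\infty(\mathscr P,m)\le K'$, where $K'\ge K\ge2\ln m$, one can take*

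$$N=O\Big(\frac{me^{K/2}}{\gamma\epsilon}\Big(\frac{J+K'}{\gamma}+\ln\frac1{\epsilon\delta}\Big)\Big).$$

*(b) With no further assumption, one can take*

$$N=O\Big(\frac{me^{K}}{\gamma\epsilon}\Big(\frac{J+1}{\gamma}+\ln\frac1{\epsilon\delta}\Big)\Big).$$

Taking $J=0$ and letting each $P_y$ be a point mass converts any learner with bounded max-information into a private one.

The proof first finds, without privacy, a distribution that gives adequate weight to the typical outputs of $\mathscr P$.

**Definition 4.2.** An *$(n,\Lambda,\xi)$-cover* of $\mathscr P$ assigns to each $T\in Z^n$ a distribution $R_T$ on $Y$ such that, for every $\mathcal D$,

$$\mathbb E_{T\sim\mathcal D^n}\;p_{\mathcal D}\{y:\ p_{\mathcal D}(y)>\Lambda R_T(y)\}\le\xi .$$

**Lemma 4.3.** *Under the respective assumptions of Theorem 4.1, $\mathscr P$ has an $(n,\Lambda,4\gamma)$-cover with*

*(a) $n=\lceil600\,me^{K/2}/\gamma\rceil$ and $\Lambda=16me^{K'}$;*

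*(b) $n=m\lceil 8e^K/\gamma\rceil$ and $\Lambda=4$.*

**Lemma 4.4.** *Suppose $\mathscr P$ has an $(n,\Lambda,4\gamma)$-cover with $n\ge1/\gamma$ and $\Lambda\ge1$. Let $\tau=(J+\ln(6\Lambda))/\gamma$. Then the conclusion of Theorem 4.1 holds with $N=O\big(\frac n\epsilon(\tau+\ln\frac1{\epsilon\delta})\big)$.*

Theorem 4.1 follows by substitution. All lemmas of this section are proved in Appendix A.

### 4.1 Replacing all but one example

Lemma 4.3(a) rests on two facts. For $T\in Z^n$, let $T_\sigma\in Z^{m-1}$ list the entries of $T$ at a uniformly random sequence $\sigma$ of $m-1$ distinct indices. Let $T_\sigma\oplus_i z\in Z^m$ be the result of inserting $z$ at an independent uniform position $i\in[m]$.

The first fact is the source of the square root. We will apply it to a truncated density of the sample given the output.

**Lemma 4.5** (One missing example). *Let $m\ge2$, $M\ge m^2$, and $n\ge m\sqrt M$. Let $\phi\le M$ be a probability density with respect to $\mathcal D^m$. Then*

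$$\mathbb P_{T\sim\mathcal D^n}\Big\{\mathbb E_{\sigma,\,i,\,z\sim\mathcal D}\;\phi(T_\sigma\oplus_iz)<\frac1{4m}\Big\}\le\frac{416\,m\sqrt M}{n}.$$

The inner expectation still involves the unknown $\mathcal D$, through $z$. The second fact removes this dependence.

**Lemma 4.6** (One adversarial example). *Suppose $I^{\beta}_\infty(\mathscr P,m)\le K'$ and $n\ge m^2$. For every $T\in Z^n$ there is a distribution $R_T$ on $Y$ such that*

$$\max_{z\in Z}\ \mathbb E_{\sigma,i}\,\Delta_{K'}(A_{T_\sigma\oplus_iz},R_T)\le6\beta .$$

The factor $1/m$ in Lemma 4.5 must outweigh the error $6\beta$ in Lemma 4.6. This explains the threshold at $\beta\asymp1/m$.

## 5 Limits of private priors

We now show that both exponents are optimal. The loss is 0–1 loss, and $\Gamma=\ln(1/\delta)/\epsilon$.

**Theorem 5.1** (Lower bounds). *Let $m\ge100$, $K\ge2$, $J\ge0$, $\epsilon\in(0,1]$, and $0<\delta\le(\epsilon e^{-K}/10)^2$. In each case below, there are a finite set $X$, distributions $(\mathcal D_\theta)$ on $Z=X\times\{0,1\}$, and a deterministic point-mass prior $\mathscr P$ with the stated max-information.*

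*(a) $I^\beta_\infty(\mathscr P,m)\le K+2\ln(1/\beta)$ for all $\beta\in(0,1)$. Here set $N_0=me^{K/2}\Gamma/80$.*

*(b) $I^\beta_\infty(\mathscr P,m)\le K$, for any given $\beta\in[160/m,1/4]$ with $e^K\ge1200/\beta^2$. Here set $N_0=10^{-5}\beta^3me^K\Gamma$.*

*In both cases the following hold.*

1. *Under every $\mathcal D_\theta$, the classifier $\mathscr P(S)$ has zero risk with probability at least $0.95$.*
2. *Let $N\le N_0$, and let $\mathscr P^*$ be any $(\epsilon,\delta)$-differentially private map from $Z^N$ to distributions on $\{0,1\}^X$. For some $\theta$, with probability at least $0.9$ over $T\sim\mathcal D_\theta^N$ and $\mathscr P^*$, every $Q$ with $\mathrm{KL}(Q\|\mathscr P^*(T))\le J$ has risk at least $0.46$.*

The max-information bounds hold for all distributions on $Z$, so Theorem 1.1 applies with no assumption on the data. Taking $K=m/100$ in (a) gives the example in the introduction. The posterior in item 2 need not be private, and $J$ can be fixed as large as desired.

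### 5.1 Keys and hints

Both constructions hide several perfect classifiers in a small fraction of the examples. Let $U=\mathbb F_2^d$, with $d$ large. An input is either a vector $t\in U$ or a *hint*, which is a small subset of $U\setminus\{0\}$. The classifier $h_w$ predicts $\langle t,w\rangle$ on vectors and $0$ on hints.

The parameter $\theta=(w_e)_{e\in E}$ is a linearly independent family of *keys*, taken from a set $\Theta$. It determines hints $x_1,\dots,x_q$, each a set of keys. A draw from $\mathcal D_\theta$ is made as follows.

- With probability $\eta$, return $(x_a,0)$ for a uniform $a\in[q]$.
- Otherwise return $(t,b)$, where $b$ is a fair bit and $t$ is uniform subject to $\langle t,w_e\rangle=b$ for all $e\in E$.

Every $h_{w_e}$ has zero risk. The prior $\mathscr P(S)$ is the point mass at $h_{w(S)}$, for a rule $w(S)$ described next. The rule must extract a key under $\mathcal D_\theta$ while revealing little under *every* distribution.

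**Construction (a).** Let $q=\lfloor e^{K/2}\rfloor$ and $\eta=5/m$. Hints are sets of size at most $q-1$. Keys are indexed by the edges of the complete graph on $[q]$, and $\Theta$ contains all linearly independent families. The hint $x_a$ holds the keys on edges incident to $a$. The rule $w(S)$ returns the least common element, in a fixed order, of the first two hints in $S$. If there is no such element, it returns $0$.

The second construction uses a graph in which cliques are easy to extend, although all slightly larger sets are sparse.

**Lemma 5.2.** *Fix $q\ge2$ and $N$, and let $s=16q+1$. For all large $d$ there is a graph on $U$ such that:*

*(i) any set of at most $s$ vertices spans at most $2qs$ edges;*

*(ii) any set of at most $q-1$ vertices has at least $2^{d/2-N-2}$ common neighbors in every affine subspace of codimension at most $N$.*

**Construction (b).** Let $q=\lfloor\beta^2e^K/600\rfloor$, $k=\lceil3/\beta\rceil$, and $\eta=2k/m$. Take the graph of Lemma 5.2 with $N=\lfloor N_0\rfloor$. Hints are singletons. Let $E=[q]$, let $\Theta$ be the set of linearly independent ordered $q$-cliques, and let $x_a=\{w_a\}$. If $S$ has at least $k$ hints and the first $k$ are pairwise equal or adjacent, $w(S)$ returns the vertex in the first. Otherwise it returns $0$.

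In both constructions, each key occurs in few examples, so a private mechanism cannot identify it. Appendix B shows that a prior can be close to an accurate posterior only if it identifies a nonzero linear combination of keys, and that privacy forbids this too.

### 5.2 Matching the bounds

Fix $m,\epsilon,\delta$, and a condition on max-information. Let $N^*$ be the least $N$ such that every prior satisfying the condition, on every finite problem, admits an $(\epsilon,\delta)$-private learner using $N$ examples with

$$\mathbb E\,L_{\mathcal D}(W)\le\mathbb E\,L_{\mathcal D}(\mathscr P(S))+\tfrac14\quad\text{for all }\mathcal D.$$

**Corollary 5.3.** *Let $m\ge100$, $e^K\ge m^2$, $\epsilon\in(0,1]$, and $0<\delta\le(\epsilon e^{-K}/10)^2$. The following hold with universal constants.*

1. *Under the condition "$I^\beta_\infty\le K+2\ln(1/\beta)$ for all $\beta\in(0,1)$", we have $N^*=\Theta(me^{K/2}\Gamma)$.*
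2. *Under the condition "$I^\beta_\infty\le K$" for a single $\beta$ with $e^K\ge1200/\beta^2$,*

$$\beta\,me^{K/2}\Gamma\lesssim N^*\lesssim me^{K/2}\Gamma\qquad\text{if }\beta\le\tfrac1{4400m},$$

$$\beta^3me^{K}\Gamma\lesssim N^*\lesssim me^{K}\Gamma\qquad\text{if }\tfrac{160}m\le\beta\le\tfrac1{44}.$$

*Proof.* For the upper bounds, use Theorem 4.1 with $\gamma=1/44$ and $J=0$, noting that $K+\ln m+\ln(1/\epsilon)=O(\ln(1/\delta))$.

For the lower bounds, view a private learner as a point-mass prior in Theorem 5.1. Its expected risk is at least $0.9\cdot0.46$ under some $\mathcal D_\theta$, which exceeds $0.05+1/4$. For the first line of item 2, apply case (a) with $K-2\ln(1/\beta)$ in place of $K$. ∎

We have not determined the powers of $\beta$ in item 2, or the behavior in the constant-factor window around $\beta=1/m$. Our hard instances are families of distributions. They do not settle whether the same gap occurs in distribution-free learning of a binary concept class.

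## A Proofs for Section 4

### Proof of Lemma 4.5

*Step 1: the set of rare examples.* Let $r$ be the average of the $m$ one-coordinate marginal densities of $\phi$. Let $\psi(x)=x\ln x-x+1\ge0$. KL divergence is convex, and it is superadditive over coordinates when the reference measure is a product. Hence

$$\int\psi(r)\,d\mathcal D\le\frac1m\mathrm{KL}(\phi\mathcal D^m\|\mathcal D^m)\le\frac{\ln M}m .$$

Put $\rho=4\sqrt M>e^2$ and $B=\{z:r(z)>\rho\}$. For $x\ge e^2$ we have $\psi(x)\ge\frac12x\ln x$, and $\ln\rho\ge\frac12\ln M$. Therefore

$$\mathcal D(B)\le\frac4{m\rho}=\frac1{m\sqrt M}. \tag{A.1}$$

Where $r\le e^2$, we have $r^2\le8r$. Where $e^2<r\le\rho$, we have $r^2\le2\psi(r)\rho/\ln\rho$. Since $m\le\sqrt M$,

$$\int_{B^c}r^2\,d\mathcal D\le8+\frac{4\rho}m\le\frac{24\sqrt M}m. \tag{A.2}$$

*Step 2: deleting one example.* Draw a sample from $\phi\mathcal D^m$. Discard it if two or more entries lie in $B$. By (A.1), this has probability at most $M\binom m2\mathcal D(B)^2\le\frac12$. If exactly one entry lies in $B$, delete that entry. If none does, delete a uniformly random entry. The result has subprobability density

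$$F(s)=\mathbf 1\{s\in(B^c)^{m-1}\}\sum_{i=1}^m\int\phi(s\oplus_iz)\Big(\mathbf 1_B(z)+\tfrac1m\mathbf 1_{B^c}(z)\Big)\mathcal D(dz)$$

with respect to $\mathcal D^{m-1}$. Thus

$$\tfrac12\le\mathbb EF\le1,\qquad F\le M(m\mathcal D(B)+1)\le2M,\qquad F(s)\le m\,\mathbb E_{i,z}\,\phi(s\oplus_iz).$$

Let $\bar F$ be the symmetrization of $F$, and let $g$ be its one-coordinate marginal density. Deletion cannot increase the number of occurrences of any $z$, so $(m-1)g\le m\,r\,\mathbf 1_{B^c}$.

*Step 3: the second moment.* The quantity $V=\mathbb E_\sigma F(T_\sigma)$ is a U-statistic with kernel $\bar F$ and mean at least $\frac12$. The variance formula of Hoeffding (1948) states that

$$\operatorname{Var}V=\sum_{j=1}^{m-1}\frac{\binom{m-1}j^2}{\binom nj}v_j,\qquad \operatorname{Var}\bar F=\sum_{j=1}^{m-1}\binom{m-1}jv_j,$$

where $v_j\ge0$ is the variance of the $j$th canonical component of $\bar F$, and $v_1=\operatorname{Var}g$.

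Bound the term $j=1$ using (A.2). For $j\ge2$, use $\binom{m-1}j/\binom nj\le(m/n)^2$ and $\operatorname{Var}\bar F\le2M$. This gives

$$\operatorname{Var}V\le\frac{24m\sqrt M}n+\frac{2m^2M}{n^2}\le\frac{26m\sqrt M}n .$$

By Chebyshev's inequality, $\mathbb P\{V<\frac14\}\le416m\sqrt M/n$. The lemma follows because $V\le m\,\mathbb E_{\sigma,i,z}\,\phi(T_\sigma\oplus_iz)$. ∎

### Proof of Lemma 4.6

Let $G(z,R)=\mathbb E_{\sigma,i}\Delta_{K'}(A_{T_\sigma\oplus_iz},R)$. Fix a distribution $\nu$ on $Z$, and set

$$\mathcal D'=(1-\tfrac1m)\hat{\mathcal D}_T+\tfrac1m\nu,$$

where $\hat{\mathcal D}_T$ is the empirical distribution of $T$.

Among $m$ draws from this mixture, exactly one uses the component $\nu$ with probability $(1-1/m)^{m-1}\ge1/e$. The other draws then use distinct indices of $T$ with probability at least $1-m^2/(2n)\ge\frac12$. Given both events, the sample has the law of $T_\sigma\oplus_iz$ with $z\sim\nu$. Since $\Delta_{K'}\ge0$, applying (3.2) to $\mathcal D'$ yields

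$$\mathbb E_{z\sim\nu}\,G(z,p_{\mathcal D'})\le2e\beta\le6\beta.$$

The function $(\nu,R)\mapsto\mathbb E_{z\sim\nu}G(z,R)$ is continuous, linear in $\nu$, and convex in $R$, on a product of finite-dimensional simplices. The minimax theorem therefore gives a single $R_T$ that works for all $\nu$. ∎

### Proof of Lemma 4.3

Fix $\mathcal D$ and write $p=p_{\mathcal D}$. For $p(y)>0$, let $f_y(S)=A_S(y)/p(y)$, which is a probability density with respect to $\mathcal D^m$. Let $u_y=\mathbb E(f_y-e^K)_+$, and call $y$ *typical* if $u_y\le\frac12$.

By (3.2), $\sum_yp(y)u_y\le\gamma$, so atypical outputs have $p$-mass at most $2\gamma$. For typical $y$, the probability density $\phi_y=\min(f_y,e^K)/(1-u_y)$ satisfies

$$\phi_y\le M:=2e^K,\qquad f_y\ge\phi_y/2.$$

*(a)* Take $R_T$ from Lemma 4.6 with $\beta=\gamma/(100m)$. Let $\hat p(y)=\mathbb E_{\sigma,i,z\sim\mathcal D}A_{T_\sigma\oplus_iz}(y)$. By Jensen's inequality, $\Delta_{K'}(\hat p,R_T)\le6\beta$.

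For each typical $y$, Lemma 4.5 gives

$$\hat p(y)\ge\frac{p(y)}{8m} \tag{A.3}$$

except with probability at most $416m\sqrt M/n\le\gamma$.

If $y$ satisfies both (A.3) and $p(y)>16me^{K'}R_T(y)$, it contributes at least $p(y)/(16m)$ to $\Delta_{K'}(\hat p,R_T)$. Such outputs therefore have total $p$-mass at most $96m\beta\le\gamma$. Adding the three exceptional masses gives $4\gamma$.

*(b)* Split $T$ into $k=\lceil8e^K/\gamma\rceil$ samples $S_1,\dots,S_k$, and let $R_T=\frac1k\sum_jA_{S_j}$. For typical $y$, the average $\frac1k\sum_j\phi_y(S_j)$ has mean $1$ and variance at most $M/k$. It is at least $\frac12$ except with probability at most $4M/k\le\gamma$, and in that case $R_T(y)\ge p(y)/4$. ∎

### Proof of Lemma 4.4

*The algorithm.* Put $\epsilon_0=\epsilon/3$ and $\delta_0=\epsilon_0\delta e^{-\tau}$. Let $k$ be the least positive integer with $4ke^{-\epsilon_0k}\le\delta_0$. Then $k=O((\tau+\ln\frac1{\epsilon\delta})/\epsilon)$. Split the data into $4k$ blocks of size $n$ and a last block $S'$ of size $n'=\lceil2\tau/(\epsilon\gamma)\rceil$. The total size is as claimed.

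Apply the cover to each of the $4k$ blocks. For each $y$, sort the resulting probabilities as $R_{(1)}(y)\ge\dots\ge R_{(4k)}(y)$. Fix any $h_0\in H$ and define

$$\omega(y)=\max_{1\le j\le2k}e^{-\epsilon_0(2k-j)}R_{(j)}(y),\qquad \mu(h)=\mathbf 1\{h=h_0\}+\sum_y\omega(y)P_y(h).$$

Output $W$ drawn from the Gibbs distribution $\pi(h)\propto\mu(h)e^{-\tau\hat L_{S'}(h)}$.

We have $\sum_yR_{(j)}(y)\le4k/j$ and $\omega\le R_{(k)}+e^{-\epsilon_0k}R_{(1)}$. Hence $\mu(H)\le1+4+\delta_0\le6$.

*Privacy.* Changing an entry of $S'$ changes each probability $\pi(h)$ by a factor of at most $e^{2\tau/n'}\le e^{\epsilon\gamma}$.

Now change an entry of another block, and mark the new quantities with primes. Order statistics interlace, so $R_{(j)}\le R'_{(j-1)}$ for $j\ge2$. Therefore $\omega\le e^{\epsilon_0}\omega'+e^{-\epsilon_0k}R_{(1)}$. Writing $\mu[g]=\sum_h\mu(h)g(h)$, we obtain

$$\mu[g]\le e^{\epsilon_0}\mu'[g]+\delta_0\qquad\text{for all }g:H\to[0,1].$$

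The same holds with $\mu$ and $\mu'$ exchanged.

Take $g=e^{-\tau\hat L_{S'}}$. The atom at $h_0$ ensures $\mu[g]\ge e^{-\tau}$, so $\delta_0\le\epsilon_0\delta\,\mu[g]$. It follows that $\mu'[g]\le(e^{\epsilon_0}+\epsilon_0)\mu[g]\le e^{2\epsilon_0}\mu[g]$. For every $B\subseteq H$,

$$\pi(B)\le\frac{e^{\epsilon_0}\mu'[g\mathbf 1_B]+\delta_0}{\mu[g]}\le e^{\epsilon}\pi'(B)+\delta .$$

*Accuracy.* Write $p=p_{\mathcal D}$, and let $Y_0=\{y:0<p(y)\le\Lambda\,\omega(y)\}$. Since $\omega\ge R_{(2k)}$, an output with $p(y)>\Lambda\omega(y)$ is left uncovered by more than half of the blocks. Markov's inequality gives $\mathbb E\,p(Y_0^c)\le8\gamma$.

Let $Q_y=\mathbb E[Q\mid\mathscr P(S)=P_y]$. By convexity, $\sum_yp(y)\mathrm{KL}(Q_y\|P_y)\le J$. Define the comparison distribution

$$\tilde Q(h)=\sum_{y\in Y_0}p(y)Q_y(h)+p(Y_0^c)\mathbf 1\{h=h_0\}.$$

It is independent of $S'$ and satisfies $\mathbb EL_{\mathcal D}(\tilde Q)\le\mathbb EL_{\mathcal D}(Q)+8\gamma$. With $\bar\mu=\mu/\mu(H)$, the log-sum inequality gives

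$$\mathrm{KL}(\tilde Q\|\bar\mu)\le\ln6+\sum_{y\in Y_0}p(y)\Big(\ln\frac{p(y)}{\omega(y)}+\mathrm{KL}(Q_y\|P_y)\Big)\le\ln(6\Lambda)+J=\gamma\tau.$$

Because $\pi$ minimizes $\hat L_{S'}(\cdot)+\mathrm{KL}(\cdot\|\bar\mu)/\tau$, we have $\hat L_{S'}(\pi)\le\hat L_{S'}(\tilde Q)+\gamma$.

Finally, $\pi$ is $\epsilon\gamma$-private as a function of $S'$. Exchanging an entry of $S'$ with a fresh example shows that

$$\mathbb EL_{\mathcal D}(\pi)\le e^{\epsilon\gamma}\,\mathbb E\hat L_{S'}(\pi)\le\mathbb E\hat L_{S'}(\pi)+2\gamma.$$

The three errors sum to $11\gamma$. ∎

## B Proofs for Section 5

### Proof of Lemma 5.2

Let $n=2^d$, and include each edge independently with probability $p=n^{-1/(2q)}$. Property (i) fails with probability at most $n^s2^{s^2}p^{2qs+1}=2^{s^2}p$, which tends to zero.

For (ii), fix the vertices and the subspace. The number of common neighbors is binomial, with mean at least $(2^{-N}n-q)p^{q-1}\ge2^{-N-1}\sqrt n$ for large $d$. By the Chernoff bound, it falls below half its mean with probability at most $\exp(-2^{-N-4}\sqrt n)$. The number of choices of vertices and subspace is polynomial in $n$, so a union bound finishes the proof. ∎

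### Proof of Theorem 5.1

In construction (b), $\Theta$ is nonempty for large $d$: choose the keys one at a time using Lemma 5.2(ii). In both constructions, the parameters satisfy

$$q\ge2,\qquad\eta\le\frac1{20},\qquad|E|\le\frac{e^K}2,\qquad N_0\le\frac{q\,\Gamma}{8\eta}. \tag{B.1}$$

For (a), this uses $q\ge e^{K/2}/2$. For (b), it uses $q\ge\beta^2e^K/1200$ and $\eta\le8/(\beta m)$.

*Step 1: accuracy of $\mathscr P$.* In (a), $w(S)$ is a key whenever $S$ contains two hints. This fails with probability

$$(1-\eta)^m+5(1-\eta)^{m-1}\le e^{-5}(1+5/0.95)<0.05.$$

In (b), $w(S)$ is a key whenever $S$ contains $k$ hints. The expected number of hints is $2k$ and $k\ge12$, so this fails with probability at most $e^{-k/4}<0.05$.

*Step 2: max-information.* Let $\mathcal D$ be any distribution on $Z$, and let $p$ be the law of $w(S)$. Since the rule is deterministic, the left side of (3.2) at any level $\kappa$ is at most

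$$\mathbb P\{p(w(S))<e^{-\kappa}\}. \tag{B.2}$$

If hints have probability zero, then $w(S)$ is constant and there is nothing to prove. Otherwise, let $\nu$ be the law of the input given that it is a hint. Given their number, the hints in $S$ are independent draws from $\nu$.

In (a), each $w\neq0$ has $p(w)\le\nu\{x:w\in x\}^2$. Hints have at most $q-1$ elements, so $\sum_w\sqrt{p(w)}\le q$. Thus (B.2) is at most $qe^{-\kappa/2}$, which is at most $\beta$ for $\kappa=K+2\ln(1/\beta)$. By Jensen's inequality, the same estimate bounds the entropy of $w(S)$ by $2\ln q\le K$.

In (b), call two vertices *compatible* if they are equal or adjacent. We claim that two independent draws from a distribution with atoms at most $1/(8s)$ are compatible with probability at most $\frac12$. To see this, extend them to $s$ independent draws.

- The probability that one of the first two draws coincides with another draw is at most $2(s-1)/(8s)<\frac14$.
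- By Lemma 5.2(i) and symmetry, the probability that the first two are unrepeated and adjacent is at most $2qs/\binom s2=\frac14$.

This proves the claim.

Call a vertex *light* if its $\nu$-mass is at most $\beta/(16s)$. We show that the rule returns a nonzero light vertex with probability at most $\beta/2$. This is immediate if the light vertices have total mass at most $\beta/2$.

Otherwise, $\nu$ conditioned on the light vertices has atoms at most $1/(8s)$. Condition on $S$ having at least $k$ hints, and on exactly $j$ of the first $k$ being light. The first hint is light with probability $j/k$. Independently of their positions, the $j$ light hints are pairwise compatible with probability at most $2^{-\lfloor j/2\rfloor}$, by the claim applied to disjoint pairs. The required probability is therefore at most

$$\max_j\ \frac jk\,2^{-\lfloor j/2\rfloor}=\frac3{2k}\le\frac\beta2 .$$

There are at most $16s/\beta+1\le273q/\beta$ other possible outputs. So (B.2), with $\kappa=K$, is at most $\beta/2+273qe^{-K}/\beta\le\beta$.

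*Step 3: a useful prior identifies a combination of keys.* For a classifier $h$, let

$$\hat h(u)=2^{-d}\sum_{t\in U}(-1)^{h(t)+\langle t,u\rangle}.$$

Let $a(h)=\mathbb E(-1)^{h(t)+b}$ be its advantage on the examples of $\mathcal D_\theta$ that are not hints. Given $b$, the density of $t$ relative to the uniform distribution is $\prod_e(1+(-1)^{b+\langle t,w_e\rangle})$. Expanding the product and averaging over $b$ gives

$$a(h)=\sum_{C\subseteq E,\ |C|\text{ odd}}\hat h\Big(\sum_{e\in C}w_e\Big). \tag{B.3}$$

Define $\zeta>0$ by $50\cdot2^{|E|}\sqrt\zeta=e^{-100(J+1)}$. This number does not depend on $d$. For a distribution $P$ on classifiers, let

$$\mathcal F(P)=\{u\in U:\ \mathbb E_{h\sim P}\,\hat h(u)^2\ge\zeta\}.$$

By Parseval's identity, $|\mathcal F(P)|\le1/\zeta$.

Suppose $\mathcal F(P)$ contains no nonempty sum of keys. Then (B.3) gives $\mathbb E_P|a|\le2^{|E|}\sqrt\zeta$, so $P\{a>0.02\}\le e^{-100(J+1)}$. For any event $B$, data processing gives $Q(B)\ln(1/P(B))\le\mathrm{KL}(Q\|P)+\ln2$. Hence $\mathrm{KL}(Q\|P)\le J$ implies $Q\{a>0.02\}\le0.01$, and so $\mathbb E_Q\,a\le0.03$. It follows that

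$$L_{\mathcal D_\theta}(Q)\ge(1-\eta)\frac{1-0.03}2\ge0.46 .$$

*Step 4: a private prior identifies no such combination.* Draw $\theta$ uniformly from $\Theta$, and then draw $T\sim\mathcal D_\theta^N$. Let $\mathcal V$ record which entries of $T$ are hints, their indices $a\in[q]$, and all the remaining examples $(t_j,b_j)$. Then $T$ is a function of $(\mathcal V,\theta)$.

Fix $e\in E$, and condition on $\mathcal V$ and the keys other than $w_e$. By linear independence, the likelihood of $\mathcal V$ is the same for every $\theta$ consistent with it. So $w_e$ is uniform on the vectors $w$ that complete the other keys to a member of $\Theta$ and satisfy all the equations $\langle t_j,w\rangle=b_j$. In both constructions, there are at least

$$n_d=2^{d/2-N-2}-2^{|E|}$$

such vectors, using Lemma 5.2(ii) in case (b). Note that $n_d\to\infty$ as $d\to\infty$.

Let $w_e'$ be a conditionally independent copy of $w_e$, and build $T'$ using $w'_e$ in its place. The samples $T$ and $T'$ differ in at most $k_e$ entries, where $k_e$ counts the hints in $T$ that contain $w_e$. Each key lies in at most two of $x_1,\dots,x_q$, so $k_e$ is binomial with mean at most $2\eta N/q$. By (B.1) and $e^\epsilon-1\le2\epsilon$,

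$$\mathbb E\,e^{\epsilon k_e}\le\exp(4\epsilon\eta N/q)\le\delta^{-1/2}.$$

Let $B_e$ be the set of priors $P$ for which $\mathcal F(P)$ meets the coset $w_e+\operatorname{span}\{w_f:f\ne e\}$. For a fixed $P$, at most $2^{|E|}/\zeta$ values of $w_e$ put $P$ in $B_e$. Since $w_e$ is conditionally independent of $\mathscr P^*(T')$,

$$\mathbb P\{\mathscr P^*(T')\in B_e\}\le\frac{2^{|E|}}{\zeta n_d}.$$

Apply (3.1) conditionally on $(\mathcal V,\theta,w'_e)$, which fixes $T$, $T'$, and $B_e$. Taking expectations and summing over $e$ gives

$$\mathbb P\Big\{\mathscr P^*(T)\in\bigcup_eB_e\Big\}\le\frac{|E|\,e^{\epsilon N}2^{|E|}}{\zeta n_d}+\frac{|E|\sqrt\delta}{\epsilon}.$$

The second term is at most $1/20$, by (B.1) and the assumption on $\delta$. Choose $d$ so large that the first is at most $1/20$ for all $N\le N_0$. This choice does not depend on $\mathscr P^*$.

Every nonempty sum of keys lies in one of these cosets. By Step 3, the conclusion of item 2 therefore holds with probability at least $0.9$ on average over $\theta$, and hence for some $\theta$. ∎
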